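# Matrices on which FCIQMC is exponentially more efficient than fast randomized iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Wang gave a common convergence bound for full configuration interaction quantum Monte Carlo (FCIQMC) and fast randomized iteration (FRI). The bound is exponential in the number of iterations. We construct sparse positive definite matrices on which the exponential factor can be removed for FCIQMC but not for FRI, although FRI has the smaller one-step error. In dimension $N$, FCIQMC with its shift fixed at the equilibrium value reaches any fixed accuracy with $O(\log N)$ walkers. From the same initial vector, FRI with systematic or any other fixed-size sampling stays a fixed angle away from the leading eigenvector at every step, unless it keeps $\Omega(N)$ entries. A second example, with a decoupled ground state and a delocalized initial vector, gives a separation for arbitrarily small time steps.

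## 1. Introduction

Many-body eigenvalue problems are often too large for a single vector to be stored. FCIQMC [5] and FRI [9] address this by running the power method with a sparse, random, unbiased substitute for each product $Av_t$. FCIQMC evolves a population of signed walkers. FRI computes the product exactly and then compresses it to $m$ entries.

Let $A\in\mathbb R^{N\times N}$ be symmetric positive definite, with eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_1,u_2,\dots$. Lu and Wang [10, Theorem 1] treat both algorithms as inexact power iterations. To obtain $\tan\angle(u_1,v_T)\le\varepsilon$ with probability $1-2\eta$, they ask for a number of walkers or entries at least
$$m_0=\frac{4C_e}{\eta\varepsilon^2}\,\frac{\|v_0\|_1^2}{|u_1^\top v_0|^2}\;T\left(\frac{\|A\|_1}{\|A\|_2}\right)^{2T}.\tag{1}$$
Here $C_e$ measures the one-step error, and $T$ is of order $1/\log(\lambda_1/\lambda_2)$ when the accuracy, confidence and initial overlap are fixed. They propose the one-step error as the basis for comparing such methods.

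We ask how far (1) can be improved, and whether that comparison is reliable. The existing evidence favors FRI. Its compression minimizes the mean square error among unbiased sparse approximations [6, 14]. In molecular calculations, variants of FRI are much more efficient statistically than FCIQMC [7]. One might therefore expect every improvement of (1) for FCIQMC to hold for FRI as well. One might also expect that $\|A\|_1^T$ can be replaced by $\max_{t\le T}\|A^t\|_1$.

Both expectations are false. We construct matrices with $\lambda_1=1$ and uniformly bounded $\|A^t\|_1$ on which FCIQMC needs no exponential factor. On the same matrices, the bound (1) for FRI with fixed-size sampling is sharp up to the constant in the exponent.

The matrices contain pairs of sites at which amplitudes in the ratio $2:1$ produce a cancellation in the next multiplication. FRI rounds all small amplitudes to zero or to one common magnitude, which destroys this ratio. The additional noise of FCIQMC gathers the walkers into rare large groups. A large group reproduces the ratio accurately, and annihilation then carries out the cancellation.

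The instability caused by missed cancellations was explained by Spencer, Blunt and Foulkes [13]. Weare and Webber [14] prove dimension-independent bounds for random sparsification in linear systems, under $\ell^1$ contractivity assumptions. Hajłasz, Musco, Weare and Webber [8] prove dimension-independent convergence of deterministic truncation when $u_1$ is compressible. We know of no earlier asymptotic separation in favor of FCIQMC over FRI.

Several tools below are borrowed. Unique-neighbor counting comes from expander codes and sparse recovery [12, 3]. Fractional moments are familiar from localization theory [2]. The coupling in Lemma 7 is a variant of one used for annihilating urns in [1].

Section 2 describes the algorithms and states the results. Section 3 contains the construction, Section 4 analyzes the two algorithms on it, and Section 5 treats small time steps.

## 2. Main results

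### 2.1. Algorithm description

**FCIQMC.** A vector $v\in\mathbb Z^N$ represents $|v(k)|$ walkers of sign $\operatorname{sgn}v(k)$ at each site $k$. Let $n_k$ be the number of nonzero off-diagonal entries in column $k$. Each walker at $k$ independently does the following.

- If $n_k>0$, it chooses one of these entries $A(l,k)$ uniformly and places $n_k|A(l,k)|$ children at $l$.
- It places $|A(k,k)|$ children at $k$.

Both numbers are rounded independently and without bias to a neighboring integer. A child's sign is the product of the signs of its parent and of the matrix entry. The signed sum of all children is $F(v)$, and $v_{t+1}=F(v_t)$. Thus $\mathbb EF(v)=Av$.

This is the algorithm with zero shift and uniform spawning analyzed in [10]. Our matrices have $\lambda_1=1$, so zero is the equilibrium shift.

**FRI.** For $\tau>0$, put
$$\langle y\rangle_\tau=\sum_i\min\{\tau,|y(i)|\}.$$
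If $\|y\|_0\le m$, set $\theta(y)=0$. Otherwise, let $\theta(y)$ be the unique positive solution of $\langle y\rangle_\theta=m\theta$. The compression $\Phi_m$ keeps the entries with $|y(i)|\ge\theta(y)$. It replaces each other entry by $\theta(y)\operatorname{sgn}y(i)$ with probability $|y(i)|/\theta(y)$, and by zero otherwise. This is the compression of [9, 10]. We write
$$v_{t+1}=\Phi_m(Av_t),\qquad\theta_{t+1}=\theta(Av_t).$$

The sampling has *fixed size* if $\|\Phi_m(y)\|_0=m$ whenever $\theta(y)>0$. Systematic sampling in any order and pivotal sampling are examples. The joint law of the choices is otherwise arbitrary and may depend on the past. In *Bernoulli* sampling the choices are independent.

The definitions give
$$\langle y\rangle_\tau>m\tau\ \Longrightarrow\ \theta(y)>\tau,\qquad\qquad\|\Phi_m(y)-y\|_\infty\le\theta(y).\tag{2}$$
For fixed-size sampling they also give
$$\langle\Phi_m(y)\rangle_\tau=\langle y\rangle_\tau\qquad\text{for }\tau\ge\theta(y).\tag{3}$$

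FRI does at least as well as FCIQMC in both of the one-step quantities used in [10].

**Lemma 1.** *For any matrix $A$, any nonzero $v\in\mathbb Z^N$ and any $m\ge\|A\|_1\|v\|_1$,*
$$\mathbb E\|\Phi_m(Av)-Av\|_2^2\le\mathbb E\|F(v)-Av\|_2^2,\qquad\mathbb E\|\Phi_m(Av)\|_1\le\mathbb E\|F(v)\|_1.$$

*Proof.* Let $y=Av$. Then $\theta(y)\le\|y\|_1/m\le1$. The $i$th entry of $\Phi_m(y)$ has second moment $\max\{y(i)^2,\theta(y)|y(i)|\}$. An integer random variable with mean $y(i)$ has second moment at least $\max\{y(i)^2,|y(i)|\}$. The second claim follows from $\mathbb E\|\Phi_m(y)\|_1=\|y\|_1$ and Jensen's inequality. ∎

### 2.2. Separation theorems

**Theorem 1.** *There are constants $C,\kappa,\varepsilon_0>0$ and arbitrarily large $N$ with the following property. For every $\Delta\in(0,1/200]$ there is a symmetric positive definite $A\in\mathbb R^{N\times N}$, with at most $C$ nonzero entries per column, such that*
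$$\lambda_1=1,\qquad\lambda_2=1-\Delta,\qquad\|u_1\|_1\le C,\qquad\sup_t\|A^t\|_1\le C,$$
*and the following hold.*

*(a) Start FCIQMC from any $v_0\in\mathbb Z^N$ with $u_1^\top v_0\ne0$. Put $M=\|v_0\|_1$ and $\chi=M/|u_1^\top v_0|$. Then $\mathbb E\|v_t\|_1\le C(M+t)$ for all $t$. If $\varepsilon,\eta\in(0,1)$ and*
$$t\ge\frac1\Delta\log\frac{4\chi}{\varepsilon\sqrt\eta},\qquad M\ge\frac{C\chi^2}{\eta}\Big(t+\frac1{\Delta\varepsilon^2}\Big),$$
*then $\tan\angle(u_1,v_t)\le\varepsilon$ with probability at least $1-\eta$.*

*(b) Start FRI from any $v_0\ne0$, with fixed-size sampling and $1\le m\le\kappa N$. In every realization,*
$$\cos\angle(u_1,v_t)\le C/\sqrt m\qquad\text{for all }t\ge C\log(2m).$$

*(c) Let $v_0$ be a positive multiple of $e_1+e_2$, for which $\chi\le3$. If $1\le m\le\kappa\min\{N,e^{\kappa/\Delta}\}$, then every realization of FRI with fixed-size sampling has $\angle(u_1,v_t)\ge\varepsilon_0$ for all $t\ge0$.*

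*For Bernoulli sampling, (b) and (c) hold up to any given time $T$ with probability at least $1-2Te^{-\kappa m}$.*

Take $\Delta=\kappa/\log N$, and fix $\eta$ and $\varepsilon<\varepsilon_0$. From the initial vector in (c), FCIQMC succeeds with $O(\log N)$ walkers in $O(\log N)$ steps. FRI fails at every step unless $m>\kappa N$.

For general $\Delta$ and large $N$, the time $T$ in (1) is of order $1/\Delta$. So (c) shows that an exponential dependence on $T$ is necessary for FRI. Part (b) applies even when $v_0=u_1$. Since (a) allows any initial population with nonzero overlap, FCIQMC does not succeed merely by avoiding an unstable region.

The proof of Theorem 1 uses *blooms*, in which one walker spawns many children. In practice the time step is usually chosen to prevent these [4]. The next result shows that a separation can occur without them.

**Theorem 2.** *There are constants $C,\kappa>0$ and arbitrarily large $N$ with the following property. Put $\Delta=(\log N)^{-2}$. There is a symmetric $H\in\mathbb R^{N\times N}$ with at most $C$ nonzero entries per column, lowest eigenvalues $0$ and $\Delta$, and ground state $e_1$. For every $\delta\in(0,\kappa\Delta]$, the matrix $A=I-\delta H$ is positive definite, each spawning attempt produces at most one child, and the following hold.*

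*(a) From any $v_0\in\mathbb Z^N$ with $v_0(1)\neq0$, FCIQMC satisfies, for all $t$,*
$$\mathbb E\|v_t\|_1\le C\|v_0\|_1,\qquad\mathbb E\tan\angle(e_1,v_t)\le Ce^{-\delta\Delta t}\,\frac{\|v_0\|_1}{|v_0(1)|}.$$

*(b) For a certain set of sites $\mathcal C\subset\{3,\dots,N\}$, let $v_0=e_1+e_2+|\mathcal C|^{-1}\sum_{x\in\mathcal C}e_x$. For FRI with fixed-size sampling and $3\le m\le\kappa N$,*
$$\mathbb P\big(\tan\angle(e_1,v_t)\ge\tfrac14\text{ for all }t\ge0\big)\ge1-\frac C{\log N}.$$

The initial vector in (b) is the mean of a random population of three walkers, from which FCIQMC converges by (a).

Below, $C$ may change from line to line. It never depends on $N,m,\Delta,\delta$ or $t$.

## 3. Construction of the matrices

Fix
$$d=10^{10},\qquad\rho=1.03,\qquad g=\frac\rho{6d},\qquad\beta=10^{-4},\qquad\gamma=\rho\sqrt{11/12}<0.987,$$
and the orthogonal vectors $b_1=(2,1)^\top$ and $b_2=(-1,2)^\top$. We use a parameter $r$, equal to $1$ for Theorem 1 and to $2$ for Theorem 2.

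### 3.1. The graph

A *cell* has three kinds of vertices:

- $6d$ central vertices ($\mathcal C$), half of type 1 and half of type 2, each carrying one site;
- $d$ rotated vertices ($\mathcal R$), each carrying two sites;
- $3d/r$ peripheral vertices ($\mathcal P$), each carrying $r$ sites.

Sites are the indices of the matrix. Central and rotated sites are called *inner*. A *main edge* joins each central vertex to each noncentral vertex of its cell.

For $r=2$, the base graph is one cell. For $r=1$, it consists of $q$ cells, with an *auxiliary edge* between every two peripheral vertices. Each peripheral vertex then has $D=3dq-1$ auxiliary edges. The constant $q$ is chosen in Proposition 5.

An *$n$-lift* replaces each vertex by $n$ copies and each edge by a perfect matching between the copies. For a vertex set $S$, call an oriented edge $(x,y)$ with $x\in S$ *private* if $y\notin S$ and $x$ is the only neighbor of $y$ in $S$. Neighbors along auxiliary edges count here.

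**Lemma 2.** *There is $\kappa_0>0$, depending only on the base graph, such that for every $n$ some $n$-lift has the following property. If $|S|\le\kappa_0n$, then at most $6|S|$ oriented edges starting in $S$ are not private.*

*Proof.* Let the base graph have $n_0$ vertices. Orient its edges, and choose the matchings independently and uniformly. An edge inside a given set of $k$ vertices is specified by its tail and its base edge. There are at most $2^{n_0k}$ collections of such specifications. The probability that $j$ specified edges all end in the set is at most $(k/n)^j$.

The probability that some set of $k\le\kappa_1n$ vertices spans more than $3k/2$ edges is therefore at most
$$\sum_{1\le k\le\kappa_1n}\Big(\frac{en_0n}k\Big)^k2^{n_0k}\Big(\frac kn\Big)^{3k/2}\le\sum_{k\ge1}\big(en_02^{n_0}\sqrt{\kappa_1}\big)^k.$$
This is less than 1 for small $\kappa_1$. Fix a lift with no such set, and put $\kappa_0=\kappa_1/n_0$.

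Let $S'$ consist of the vertices outside $S$ with at least two neighbors in $S$. Let $a$ count the edges within $S$, and $a'$ those between $S$ and $S'$. Then $|S\cup S'|\le\kappa_1n$ and $|S'|\le a'/2$. Hence $a+a'\le\frac32(|S|+a'/2)$, that is, $4a+a'\le6|S|$. The number of nonprivate oriented edges is $2a+a'$. ∎

We fix such a lift. The conclusion also holds for two disjoint copies of it. In both theorems $N$ is a constant multiple of $n$, up to two extra sites. We take $\kappa$ small enough that $4\kappa N\le\kappa_0n$.

### 3.2. The coupling matrix

Write $v_x$ for the restriction of $v$ to the sites of vertex $x$. Define a symmetric matrix $B$ supported on the main edges. For an edge $xy$ with $x$ central of type $j$, set
$$B_{yx}=\sigma_{xy}\,g\,b_j\quad(y\in\mathcal R),\qquad B_{yx}=\sigma_{xy}\,g\,\mathbf 1_r\quad(y\in\mathcal P),$$
where $\sigma_{xy}=\pm1$. The absolute column sums are $\rho$ at central and peripheral sites and $3\rho/2$ at rotated sites.

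By the theorem of Marcus, Spielman and Srivastava [11], every bipartite graph of maximum degree $k\ge2$ has a signed adjacency matrix of norm at most $2\sqrt{k-1}$. In orthonormal coordinates containing $b_j/\sqrt5$ and $\mathbf 1_r/\sqrt r$, the matrix $B$ is a sum of two signed bipartite adjacency matrices, with weights $\sqrt5g$ and $\sqrt rg$ and degrees at most $6d$. We may thus choose the signs so that
$$\|B\|_2\le2(\sqrt5+\sqrt2)\,g\sqrt{6d}\le\beta.\tag{4}$$

The two *ports* of a rotated vertex $y$ are the numbers $b_1^\top v_y$ and $b_2^\top v_y$. Define the norm
$$X(v)=\frac\rho\gamma\sum_{y\in\mathcal P}\|v_y\|_1+\sum_{x\in\mathcal C}|v_x|+\frac\rho{2\gamma}\sum_{y\in\mathcal R}\big(|b_1^\top v_y|+|b_2^\top v_y|\big).$$
It satisfies $\frac12\|v\|_1\le X(v)\le2\|v\|_1$. The next two lemmas show that $B$ contracts this norm, yet expands the vectors produced by compression.

**Lemma 3.** *Use the peripheral entries, central entries and ports as coordinates, with the weights in $X$. Each weighted absolute column sum of $B$ equals $\gamma$ times the weight of that column. In particular, $X(Bv)\le\gamma X(v)$.*

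*Proof.* A peripheral entry contributes $6dg=\rho$, and a port contributes $3dg=\rho/2$. A central entry of type $j$ feeds $3d$ peripheral sites with coefficients $\pm g$. Since $b_1\perp b_2$, it feeds only port $j$ of each of its $d$ rotated neighbors, with coefficient $\pm5g$. Its weighted sum is
$$\frac\rho2\cdot\frac\rho\gamma+\frac{5\rho}6\cdot\frac\rho{2\gamma}=\frac{11\rho^2}{12\gamma}=\gamma.\qquad∎$$

**Lemma 4.** *Let $v$ have $s\le4\kappa N$ nonzero entries, all of magnitude at least $\theta>0$. Suppose no peripheral vertex carries two entries of opposite signs. Let $S$ be the set of vertices meeting the support of $v$, and let $\partial S$ be the set of sites at the far ends of its private main edges. Then*
$$\big\langle(Bv)|_{\partial S}\big\rangle_\theta\ge1.0299\,\theta s.$$

*Proof.* Give each oriented main edge $(x,y)$ with $x\in S$ the credit $\min\{4g\theta,\|B_{yx}v_x\|_1\}$. We claim that the edges from $x$ have total credit at least $6dg\theta\|v_x\|_0=\rho\theta\|v_x\|_0$.

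If $x$ is peripheral, each of its $6d$ main edges has credit at least $g\theta\|v_x\|_0$. If $x$ is central, the total is at least $(3d/r)\,rg\theta+d\cdot3g\theta$. If $x$ is rotated and $v_x=(a,b)^\top$, then
$$|b_1^\top v_x|+|b_2^\top v_x|=\max\{|a+3b|,|3a-b|\}\ge2\theta\|v_x\|_0.$$
Indeed, the maximum is at least $3\theta$ when one entry is nonzero, and at least $4\theta$ when both are. Each port serves $3d$ edges, so the claim follows.

By Lemma 2, the private main edges carry credit at least $(\rho-24g)\theta s\ge1.0299\,\theta s$. Their far ends $y$ are distinct and satisfy $(Bv)_y=B_{yx}v_x$. Since $4g\le1$, the quantity $\langle(Bv)_y\rangle_\theta$ is at least the credit of the edge. ∎

## 4. Analysis of the algorithms

This section proves Theorem 1. Take $r=1$, let $E$ be the adjacency matrix of the auxiliary edges, and put
$$J=\alpha I+B+\frac\beta DE,\qquad\alpha=10^{-3}.$$
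By (4) and Lemma 3, the spectrum of $J$ lies in $(0,2\alpha)$, and $X(Jv)\le0.99X(v)$.

Choose one peripheral site in each of two copies of the lift, and number these sites 1 and 2. Set
$$A=(J\oplus J)+\mu_1e_1e_1^\top+\mu_2e_2e_2^\top.$$
By continuity, we can choose $\mu_1,\mu_2\in(0,1)$ so that the two blocks have largest eigenvalues $1$ and $1-\Delta$. All other eigenvalues lie in $(0,2\alpha)$ by interlacing. The columns have boundedly many nonzero entries, and $\|A\|_1=\|A\|_\infty\le3$.

For $i=1,2$ we have $\lambda_i\le2\alpha+u_i(i)^2$, so we may take $u_i(i)\ge0.99$. Moreover,
$$X(Av)\le0.99X(v)+2\|v\|_2.$$
Since $\lambda_2\ge0.995$, this gives $\|u_1\|_1,\|u_2\|_1\le C$. Iterating it and using $\|A\|_2=1$ gives $\sup_t\|A^t\|_1\le C$.

### 4.1. Full configuration interaction quantum Monte Carlo

We supplement $X$ by a fractional moment, which is small relative to $X$ when the walkers form large groups. Since $\alpha+\sqrt3\rho/2<0.9$, we can fix $p\in[\frac12,1)$ with
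$$\alpha^p+\sqrt3\,d(1+2^p)g^p\le0.9.\tag{5}$$
Let $Y(v)=\sum_{k\text{ inner}}\omega_k|v(k)|^p$, where $\omega_k=1$ at central sites and $\omega_k=\sqrt3$ at rotated sites.

**Proposition 5.** *There are constants $C_1$ and $q$ such that $W=X+20C_1Y$ satisfies*
$$\mathbb EW(F(v))\le0.995\,W(v)+2\|v\|_2\qquad\text{for all }v\in\mathbb Z^N.$$

*Proof.* Write $v=v'+v''$, with $v'$ peripheral and $v''$ inner. The children of peripheral walkers land at peripheral and central sites, where $X$ is a weighted $\ell^1$ norm. By the triangle inequality and Lemma 3, their expected contribution to $X$ is at most $0.99X(v')+2\|v\|_2$.

The walkers at an inner site $k$ produce $v(k)Ae_k+\xi^{(k)}$. The error $\xi^{(k)}$ is a sum of $|v(k)|$ independent centered vectors, supported on a common set of at most $6d+1$ sites. Each such walker has at most four children. By Cauchy–Schwarz, and because $v(k)$ is an integer,
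$$\mathbb EX(\xi^{(k)})\le C_1|v(k)|^{1/2}\le C_1|v(k)|^p,$$
where $C_1$ depends only on $d$. Together with $X(Av'')\le0.99X(v'')$, this yields
$$\mathbb EX(F(v))\le0.99X(v)+C_1Y(v)+2\|v\|_2.\tag{6}$$

The functional $Y$ is subadditive. By Jensen's inequality, the net number of children sent from site $k$ to site $l$ has $p$th absolute moment at most $|A(l,k)v(k)|^p$. For either kind of inner site $k$, the sum $\sum_{l\text{ inner}}\omega_l|A(l,k)|^p/\omega_k$ equals the left side of (5). The inner walkers therefore contribute at most $0.9Y(v)$ in expectation.

Put $Q=(6d+D)g$. A peripheral walker selects an inner site with probability $6d/(6d+D)=\rho/Q$. That site is central, and it receives $Q$ children on average. There are at most $X(v)$ peripheral walkers, so
$$\mathbb EY(F(v))\le0.9Y(v)+\rho Q^{p-1}X(v).\tag{7}$$
Choose $q$, and hence $Q$, so large that $20C_1\rho Q^{p-1}\le0.005$. Adding $20C_1$ times (7) to (6) proves the claim. ∎

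*Proof of Theorem 1(a).* On integer vectors, $\frac12\|v\|_1\le W(v)\le C\|v\|_1$. Put $a_t=\max_{s\le t}(\mathbb E\|v_s\|_2^2)^{1/2}$. Proposition 5 gives $\mathbb E\|v_t\|_1\le C(M+a_t)$.

The errors $\xi_{t+1}=v_{t+1}-Av_t$ are martingale differences. The walkers act independently and have boundedly many children, so $\mathbb E\|\xi_{t+1}\|_2^2\le C\,\mathbb E\|v_t\|_1$. Since $\|A\|_2=1$, we obtain $a_t^2\le M^2+Ct(M+a_t)$. Hence $a_t\le C(M+t)$, which proves the population bound.

Because $\chi\ge1$, the hypothesis on $M$ implies $t\le M$. Let $v_t^\perp$ be the component of $v_t$ orthogonal to $u_1$. Expanding $v_t=A^tv_0+\sum_{s\le t}A^{t-s}\xi_s$, as in [10], gives
$$\operatorname{Var}(u_1^\top v_t)\le CtM,\qquad\mathbb E\|v_t^\perp\|_2^2\le e^{-2\Delta t}M^2+CM/\Delta.$$
Also $|\mathbb E\,u_1^\top v_t|=M/\chi$. The Chebyshev and Markov inequalities give
$$\mathbb P\Big(|u_1^\top v_t|<\frac M{2\chi}\Big)\le\frac{C\chi^2t}M,\qquad\mathbb P\Big(\|v_t^\perp\|_2>\frac{\varepsilon M}{2\chi}\Big)\le\frac{4\chi^2}{\varepsilon^2}\Big(e^{-2\Delta t}+\frac C{\Delta M}\Big).$$
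Both are at most $\eta/2$ when the constant in the theorem is large enough. ∎

### 4.2. Fast randomized iteration

Lemma 4 will force the compression threshold to grow geometrically. The next lemma prevents it from starting too low. Put $c=g/4$.

**Lemma 6.** *Suppose $v$ has at least $k$ entries of magnitude at least $\tau>0$, where $1\le k\le2\kappa N$. Then $v$ or $Av$ has at least $2k$ entries of magnitude at least $c\tau$.*

*Proof.* Suppose $v$ does not. Let $S$ be the set of vertices carrying an entry of magnitude at least $c\tau$, so $|S|<2k$.

At least $k/2$ vertices $x$ have $\|v_x\|_\infty\ge\tau$. Each has at least $3d$ main edges with $\|B_{yx}v_x\|_\infty\ge g\tau$. For rotated $x$, this follows from $\max_j|b_j^\top v_x|\ge\|v_x\|_2$. By Lemma 2, at least $3dk/2-12k\ge2k$ of these edges are private.

The vertices outside $S$ contribute at most $\|A\|_\infty c\tau\le3c\tau$ to any entry of $Av$. The far end of each of these private edges therefore carries an entry of magnitude at least $g\tau-3c\tau=c\tau$. ∎

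*Proof of Theorem 1(b) and (c).* We use only (2), the deterministic form of the output of $\Phi_m$, and the condition
$$0.995m\le\|v_t\|_0\le2m\qquad\text{whenever }\theta_t>0.\tag{8}$$
This always holds for fixed-size sampling. For Bernoulli sampling, Chernoff's inequality shows that it fails at a given step with probability at most $2e^{-\kappa m}$, for small $\kappa$. The last assertion of the theorem will follow by a union bound.

*Growth of the threshold.* If $\theta_t>0$, all nonzero entries of $v_t$ have magnitude at least $\theta_t$. On the set $\partial S$ of Lemma 4, neither the diagonal nor the auxiliary edges contribute to $Av_t$. Thus
$$\langle Av_t\rangle_{1.02\theta_t}\ge1.0299\cdot0.995\,m\theta_t>1.02\,m\theta_t.$$
By (2), $\theta_{t+1}\ge1.02\,\theta_t$. This is trivially true when $\theta_t=0$ as well, so $\sum_{s\le t}\theta_s\le51\theta_t$. From (2) and (8) we get, for $i=1,2$ and $0\le s<t$,
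$$|u_i^\top v_t-\lambda_i^{t-s}u_i^\top v_s|\le51\|u_i\|_1\theta_t,\qquad\|v_t\|_2\ge\theta_t\sqrt{m/2}.\tag{9}$$

*Part (b).* Choose $j$ with $2m<2^j\le4m$. We claim that $\theta_{j+1}\ge c^j\|v_1\|_\infty$. Otherwise, every compression up to time $j+1$ preserves all entries of magnitude at least $c^j\|v_1\|_\infty$. Lemma 6 and induction then give, for each $i\le j$, an iterate $v_s$ with $1\le s\le i+1$ that has $2^i$ entries of magnitude at least $c^i\|v_1\|_\infty$. For $i=j$ this contradicts $\|v_s\|_0\le2m$.

Geometric growth now gives $\theta_t\ge\|v_1\|_\infty>0$ for $t\ge C\log(2m)$. For these times, (9) with $s=1$ yields
$$|u_1^\top v_t|\le52\|u_1\|_1\theta_t\le C\|v_t\|_2/\sqrt m.$$

*Part (c).* By scaling, take $v_0=e_1+e_2$. Then $u_1^\top v_0$ and $u_2^\top v_0$ lie in $[0.99,1]$, so $\chi\le3$. If $\kappa$ is small, the times not covered by (b) satisfy $t\le1/(2\Delta)$, and hence $\lambda_2^t\ge\frac12$. At these times, with $\theta_0=0$, (9) gives
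$$|u_1^\top v_t|\le1+C\theta_t,\qquad|u_2^\top v_t|\ge0.49-C\theta_t.$$
Combining this with (b), we obtain for every $t$
$$\cos\angle(u_1,v_t)\le3\sin\angle(u_1,v_t)+C/\sqrt m.$$
The angle is therefore at least $0.1$ once $m$ exceeds a constant $m_*$.

For $m\le m_*$, fix $j$ with $2^j>2m_*$. Since $Au_1=u_1$, repeated use of Lemma 6 shows, for large $N$, that $u_1$ has $2^j$ entries of magnitude at least $0.99c^j$. Each iterate vanishes at one of these sites. Thus $\sin\angle(u_1,v_t)\ge0.99c^j$, a positive constant. ∎

## 5. Small time steps

This section proves Theorem 2. Rapid critical branching now creates the large groups that blooms created before.

Take $r=2$. Let $U$ exchange the two sites of each peripheral vertex and fix all other sites. With $K=1/\Delta=(\log N)^2$, set
$$H=\operatorname{diag}(0,\Delta)\oplus\big(I-B+K(I-U)\big).$$
The spectrum of the second block lies in $[1-\beta,\,2+2K]$. For $\delta\le1/(7dK)$, the matrix
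$$A=\operatorname{diag}(1,1-\delta\Delta)\oplus J,\qquad J=(1-\delta-\delta K)I+\delta KU+\delta B,$$
is positive definite, and $n_k|A(l,k)|\le1$ for $l\ne k$. A walker at $k$ thus survives with probability $A(k,k)$. Independently, it spawns at most one child, which appears at $l$ with probability $|A(l,k)|$.

### 5.1. Full configuration interaction quantum Monte Carlo

It suffices to study a single walker. In this subsection $F$ is the FCIQMC map for $J$. Let $F^t$ denote $t$ steps, and put $\Gamma_t=\max_k\mathbb E\|F^t(e_k)\|_1$.

**Lemma 7.** *For every integer vector $v$, we have $\mathbb E\|F^t(v)\|_1\le\Gamma_t\|v\|_1$. Consequently $\Gamma_{s+t}\le\Gamma_s\Gamma_t$.*

*Proof.* For each site $k$ and each time, take an independent two-sided random walk $(\Lambda_k(j))_{j\in\mathbb Z}$ with $\Lambda_k(0)=0$ and increments distributed as $F(e_k)$. Then $F(v)=\sum_k\Lambda_k(v(k))$ realizes one step for all $v$ simultaneously.

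Stationarity of the increments shows that $F(v+v')-F(v)$ has the law of $F(v')$, whatever $v$ is. The difference of two coupled trajectories is therefore itself an FCIQMC trajectory. Add the initial walkers one at a time and apply the triangle inequality. The last claim follows from the Markov property. ∎

**Lemma 8.** *Start from one walker, and let $\nu_t$ be the expected number of occupied inner sites at time $t$. For each fixed $t_0$,*
$$\nu_t\le2e^{-0.1\delta t}+o(1)\qquad\text{for }\delta t\le t_0+1,$$
*where $o(1)\to0$ as $K\to\infty$, uniformly in $t$, $\delta$, the lift and the initial site.*

*Proof.* Suppressing annihilation can only enlarge the occupied set, so consider the resulting branching process.

First count the walkers whose line of descent has never visited a peripheral site. With the weights $\omega_k$ of Section 4.1, their expected weighted number is multiplied at each step by $1-\delta+\delta\sqrt3\rho/2\le1-0.1\delta$. Their expected number is thus at most $2(1-0.1\delta)^t$.

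Call a peripheral walker with no peripheral ancestor a *founder*. Summing the previous bound over time shows that the expected number of founders is at most $1+10\rho\le12$. Every remaining inner walker descends from a founder.

Let $\pi$ be the probability that a founder's family ever leaves its vertex, and put $a=1-\delta-\delta K\ge\frac12$. Conditioning on the first step gives
$$1-\pi=(1-a\pi)(1-\delta\rho-\delta K\pi).$$
This rearranges to $\pi+a\pi(\rho+K\pi)=\rho$, so $\pi\le\sqrt{2\rho/K}$.

There are at most $C^j$ sites within distance $j\ge1$ of the founder's vertex. Now weight each descendant by $2$ raised to its distance from that vertex. The expected total weight grows by a factor of at most $1+3\delta$ per step. Hence the family occupies, in expectation, at most
$$C^j\pi+2^{-j}e^{3(t_0+1)}$$
inner sites at any time under consideration. Let $K\to\infty$ and then $j\to\infty$. ∎

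*Proof of Theorem 2(a).* For $L\geq1$, let $\psi(z)=\sqrt{z^2+L^2}-L$. This function is convex and 1-Lipschitz, with $\psi(0)=0$, $\psi''\le1/L$ and $|z|-L\le\psi(z)\le|z|$.

Define $X_L$ by using $\psi$ in place of the absolute values of the central entries and ports in $X$. If $v$ occupies $s(v)$ inner sites, then
$$X_L(v)\le X(v)\le X_L(v)+2Ls(v).\tag{10}$$

Let $z$ be a central entry or port of $v$. Let $f$ and $z'$ be the same coordinate of $Bv$ and of $F(v)$. Then $\mathbb Ez'=(1-\delta)z+\delta f$, so
$$\mathbb E\psi(z')\le(1-\delta)\psi(z)+\delta|f|+\frac{\operatorname{Var}z'}{2L}.$$
A walker changes these coordinates with probability at most $3\delta$, and by a bounded amount. Their variances therefore sum to at most $C\delta\|v\|_1$, with $C$ independent of $K$.

At the peripheral sites we use $\mathbb E|F(v)(l)|\le\sum_k|J(l,k)||v(k)|$. The terms containing $K$ cancel on summing over each pair. Lemma 3 now gives
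$$\mathbb EX_L(F(v))\le(1-\delta)X_L(v)+\delta(\gamma+C/L)X(v).$$
Fix $L$ with $\gamma+C/L\le0.99$. By (10),
$$\mathbb EX_L(F(v))\le(1-0.01\delta)X_L(v)+2L\delta s(v).$$
Iterating from one walker, and using Lemma 8 and (10), we find
$$\Gamma_t\le Ce^{-0.01\delta t}+o(1)\qquad\text{for }\delta t\le t_0+1,$$
with $C$ independent of $t_0$.

Choose $t_0$ large and then $K$ large. We obtain $\Gamma_{\lceil t_0/\delta\rceil}\le\frac12$. Lemma 7 then gives $\Gamma_t\le Ce^{-c_0\delta t}$ for all $t$, with an absolute constant $c_0>0$.

In the full process, $v_t(1)=v_0(1)$ and $\mathbb E|v_t(2)|\le e^{-\delta\Delta t}|v_0(2)|$. The remaining entries have expected $\ell^1$ norm at most $\Gamma_t\|v_0\|_1$. Both assertions follow, since $\Delta\le c_0$ for large $N$. ∎

### 5.2. Fast randomized iteration

Let $\mathcal C$ in Theorem 2(b) be the set of central sites, and let $w_t$ be the part of $v_t$ in the block $J$. We may assume $m\le|\mathcal C|$ and $\Delta\le10^{-3}$. Write
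$$J=(1-\delta)\Pi+\delta B,\qquad\Pi=(1-h)I+hU,\qquad h=\frac{\delta K}{1-\delta}\le\frac12.$$

The central entries of $Av_0$ equal $(1-\delta)/|\mathcal C|$, and the other entries in that block are smaller in magnitude. By (2), $\theta_1>(1-\delta)/m$. Hence all entries of $w_1$ lie in $\{0,\pm\theta_1\}$.

Put $\theta_t^*=\max_{s\le t}\theta_s$. We first show that
$$\|w_t\|_2\le2\theta_t^*\sqrt m.\tag{11}$$
Since $\|w_t\|_0\le m$, it suffices to show that $w_t$ lies within Euclidean distance $\theta_t^*\sqrt m$ of the cube $\{w:\|w\|_\infty\le\theta_t^*\}$. This is true at $t=1$.

Suppose it holds at time $t$. The map $(1-\delta)\Pi$ sends the cube into itself and has norm $1-\delta$. So $Jw_t$ is within distance $(1-\delta+2\beta\delta)\theta_t^*\sqrt m$ of the cube. Compression does not change the distance to the cube of radius $\theta_{t+1}^*$. This proves (11).

The new difficulty is that $\Pi$ rapidly cancels entries of opposite signs at a peripheral vertex. Call such a vertex *opposed*, and set
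$$Z(w)=\sum_{y\in\mathcal P,\ w_y=(a,b)}\tfrac12\big(|a-b|-|a+b|\big)_+.$$
An opposed vertex contributes $\min\{|a|,|b|\}$, and any other vertex contributes zero.

Define a reference level and a deficit by
$$\Theta_1=\theta_1,\qquad\Theta_{t+1}=\max\{\theta_{t+1},(1+0.003\delta)\Theta_t\},\qquad\varphi_t=1-\frac{\langle v_t\rangle_{\Theta_t}}{m\Theta_t}\ge0.$$
Finally, put
$$G_t=\varphi_t+0.003\,\delta\,\mathbf 1_{\{\varphi_t>0\}}+\frac{4Z(w_t)}{m\Theta_t}.$$
The two entries of $Av_0$ at each peripheral vertex are equal, so $G_1=0$. If $G_t\le10^{-3}$, then $m\ge3$ gives
$$\langle w_t\rangle_{\Theta_t}\ge(0.999m-2)\Theta_t\ge0.33\,m\Theta_t.\tag{12}$$

**Proposition 9.** *Let $\mathcal F_t$ be the history up to time $t$. On the event $G_t\le10^{-3}$, we have $\mathbb E(G_{t+1}\mid\mathcal F_t)\le G_t+4\delta/K$.*

*Proof.* Drop the index $t$, and write $\langle\cdot\rangle=\langle\cdot\rangle_\Theta$. This functional is 1-Lipschitz in $\ell^1$, and $\langle ay\rangle\ge a\langle y\rangle$ for $0\le a\le1$.

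Let $f=Bw$ and $\ell=Z(w)-Z(\Pi w)\ge0$. Let $S$ be the set of vertices meeting the support of $w$. These vertices carry at most $2m$ sites. By (4), (11) and $\theta^*\le\Theta$,
$$\|f\|_2\le2\beta\Theta\sqrt m,\qquad\|f|_S\|_1\le3\beta m\Theta.\tag{13}$$

*Step 1: the deficit.* The map $\Pi$ moves the two entries of each peripheral vertex toward each other. Perform this motion continuously. While their signs are opposite, each magnitude falls at the same rate as the vertex's contribution to $Z$. Afterwards $\langle\cdot\rangle$ cannot decrease, by concavity. Thus $\langle\Pi w\rangle\ge\langle w\rangle-2\ell$, and
$$\langle(Jw)|_S\rangle\ge(1-\delta)\langle w\rangle-2\ell-3\beta\delta m\Theta.$$

Form $\tilde w$ from $w$ by reversing the sign of an entry of least magnitude at each opposed vertex, and then raising every nonzero magnitude below $\Theta$ to $\Theta$. The support is unchanged, and
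$$\|\tilde w-w\|_1\le2Z(w)+\varphi m\Theta\le10^{-3}m\Theta.$$
Apply Lemma 4 to $\tilde w$. Since $\|B\|_1\le2$ and $Jw=\delta f$ outside $S$,
$$\langle(Jw)|_{\partial S}\rangle\ge\delta\big(1.0299\langle w\rangle-0.002\,m\Theta\big).$$
Sites 1 and 2 lose at most $\delta\Delta\Theta$. Adding these estimates and using (12), we get
$$\langle Av\rangle\ge\langle v\rangle+0.006\,\delta m\Theta-2\ell.$$

If $\Theta_{t+1}=\theta_{t+1}$, then $\varphi_{t+1}=0$. Otherwise $\Theta_{t+1}=(1+0.003\delta)\Theta$, and (3) gives
$$m\Theta\,\varphi_{t+1}\le m\Theta_{t+1}-\langle Av\rangle\le m\Theta(\varphi-0.003\delta)+2\ell.$$
In either case,
$$\varphi_{t+1}+0.003\,\delta\,\mathbf 1_{\{\varphi_{t+1}>0\}}\le\varphi+\frac{2\ell}{m\Theta}.\tag{14}$$

*Step 2: opposed vertices.* Compression is unbiased and never reverses a sign. Concavity of the minimum therefore gives $\mathbb E(Z(w_{t+1})\mid\mathcal F_t)\le Z(Jw)$.

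The two entries of $f$ at a peripheral vertex $y$ have a common value, which we denote by $\bar f_y$. Let $O$ be the set of vertices opposed in $Jw$. Then $O\subset S$, and
$$Z(Jw)\le Z(w)-\ell+\delta\sum_{y\in O}|\bar f_y|.$$
If $\varphi>0$, bound the sum by $3\beta m\Theta$ using (13). If $\varphi=0$, every nonzero entry of $w$ has magnitude at least $\Theta$. There are then two cases for $y\in O$.

- Suppose $y$ is opposed in $w$. Its contribution $\ell_y$ to $\ell$ is at least $\min\{\Theta,2h\Theta\}\ge2\delta K\Theta$. Hence $\delta|\bar f_y|\le\delta\bar f_y^2/(K\Theta)+\ell_y/2$.
- Suppose $y$ is not opposed in $w$. The two entries of $(1-\delta)\Pi w$ at $y$ have the same sign and magnitudes at least $\delta K\Theta$. For $y$ to become opposed we need $|\bar f_y|>K\Theta$, so $|\bar f_y|\le\bar f_y^2/(K\Theta)$.

Since $\|f\|_2^2\le m\Theta^2$, we conclude in all cases that
$$Z(Jw)\le Z(w)-\frac\ell2+\delta m\Theta\Big(\frac1K+3\beta\,\mathbf 1_{\{\varphi>0\}}\Big).\tag{15}$$
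Add $4/(m\Theta)$ times (15) to (14). The terms in $\ell$ cancel. The claim follows from $\Theta_{t+1}\ge\Theta$ and $12\beta\le0.003$. ∎

*Proof of Theorem 2(b).* Let $T=\lceil1000\,\delta^{-1}\log N\rceil+1$. For large $N$,
$$\Theta_T\ge\frac{(1+0.003\delta)^{T-1}}{2m}\ge7N,\qquad(1-\delta\Delta)^T\ge\frac12.$$
Stop $G_t$ when it first exceeds $10^{-3}$. By Proposition 9 and Markov's inequality, this happens by time $T$ with probability at most $4000\,\delta T/K\le C/\log N$.

Suppose it does not happen. For $1\le t\le T$, (12) gives
$$\|w_t\|_2\ge0.33\,\Theta_t\sqrt m\ge\Theta_t/2.\tag{16}$$
Also $0\le v_t(1)\le\max\{1,\Theta_t\}$. If $\Theta_t\ge\frac12$, it follows that $\tan\angle(e_1,v_t)\ge\frac14$. If $\Theta_t<\frac12$, sites 1 and 2 have never been rounded, so the tangent is at least $(1-\delta\Delta)^t\ge\frac12$. At $t=0$ it is at least 1.

It remains to treat $t>T$. By (11) and (16), $\theta_T^*\ge\Theta_T/7\ge N$. The entry $v_t(1)$ is a nonnegative martingale with mean 1. It is absorbed at zero. Until then it is nondecreasing and at least $\theta_t^*$.

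On the present event, $v_T(1)\ne0$ therefore implies $v_T(1)\ge N$, which has probability at most $1/N$. Outside this last event, every later iterate is orthogonal to $e_1$. ∎

The two examples show that the one-step error does not rank inexact power iterations, even up to polynomial factors. They are worst-case constructions with very large constants. Our proofs do not cover dynamic adjustment of the shift, or variants of FRI that also sample the matrix [7]. We leave open whether clustering of walkers gives a similar advantage for a physical Hamiltonian.
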